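\documentclass[11pt,leqno]{article}
\usepackage[a4paper,margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools,times}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{fact}[theorem]{Fact}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\dsum}{\sum\nolimits^{*}}
\newcommand{\eqd}{\overset{d}{=}}

\begin{document}

\title{A Lindeberg--Feller theorem for approximation of degree-two U-statistics and V-statistics by quadratic forms of Gaussians}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We show that a standardised degree-two U- or V-statistic of $n$ i.i.d.\ observations is asymptotically approximated in distribution by its covariance-matched quadratic form of Gaussians if and only if Lindeberg's condition holds. The kernel, the law and the dimension may depend on $n$, and only second moments are assumed. The proof bounds the approximation error of every such statistic from below, up to an additive $2/n$, in terms of a Lindeberg functional $L$. The bound is polynomial in $L$ for degenerate statistics, and linear up to logarithms for degenerate U-statistics with a positive semidefinite kernel. Without degeneracy it is exponentially small in a power of $1/L$, and an example shows that this is unavoidable. In degree three, Lindeberg's condition is no longer necessary.
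\end{abstract}

\section{Introduction}

We study the degree-two U- and V-statistics
\[
u_n=\frac{1}{n(n-1)}\sum_{i\neq j}k(X_i,X_j)
\qquad\text{and}\qquad
v_n=\frac1{n^2}\sum_{i,j}k(X_i,X_j)
\]
of i.i.d.\ observations $X_1,\dots,X_n$. The symmetric kernel $k$ and the law of the data, including its dimension, may change with $n$. Statistics of this kind underlie kernel tests \cite{gretton}, and their distributions are commonly approximated by quadratic forms of Gaussians. This paper determines exactly when that approximation is valid.

Sufficient conditions come from Lindeberg's replacement method \cite{rotar,moo,hldg,hao}. The known lower bounds come from examples. Huang and Orbanz \cite{ho}, building on \cite{hao,senatov}, construct statistics with $\nu\in(2,3]$ moments whose error is of order $n^{-(\nu-2)/(4\nu)}$. For a fixed law and a fixed degenerate kernel with a third moment and $r$ non-zero eigenvalues, Liu et al.\ \cite{liu} prove the rate $n^{-\min\{r,3\}/6}$ and show by examples that it cannot be improved. These results describe worst cases. They do not say whether a given statistic is badly approximated when its Lindeberg bound is large. For sums, that question is answered by Feller's theorem \cite{feller} and, quantitatively, by Hall and Barbour \cite{hb}. For quadratic forms indexed by graphs, in variables with a fixed law, Bhattacharya et al.\ \cite{bdmm} relate universality to negligibility of the largest vertex degree. We know of no converse for general kernels and $n$-dependent laws.

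Our results hold in a wider setting. Let $X_1,\dots,X_n$ be independent, with values in standard Borel spaces. A \emph{statistic of degree $m$} is a centred, square-integrable function $W$ of the data whose Hoeffding decomposition has no terms of order above $m$. It is \emph{standardised} if $\E W^2=1$. For $m=2$,
\begin{equation}\label{eq:W}
W=\sum_i g_i(X_i)+\sum_{i<j}f_{ij}(X_i,X_j),
\end{equation}
where each kernel has mean zero in each argument. We call $W$ \emph{degenerate} if all $g_i$ vanish. Both $u_n$ and $v_n$ have the form \eqref{eq:W} after centring, provided they are square-integrable.

Choose an orthonormal basis $(\phi_{ia})_a$ of the centred square-integrable functions of each $X_i$, and expand $W$ as a multilinear series in the variables $\phi_{ia}(X_i)$. Replacing these by independent standard normal variables gives the \emph{Gaussian counterpart} $G$ of $W$, whose law does not depend on the bases. If the $X_i$ are random vectors and $W$ is affine in each of them, this amounts to replacing $X_i$ by a Gaussian vector $Z_i$ with the same mean and covariance, as in \cite{hao,ho}. Put $D_i=W-\E[W\mid X_j,\,j\neq i]$ and $\psi(x)=\min\{x^2,x^4\}$, and define
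\[
\Delta=\sup_{t\in\R}\big|\P(W\le t)-\P(G\le t)\big|,
\qquad
L=\sum_i\E\,\psi(D_i),
\qquad
\tau=\max_i\E D_i^2 .
\]
A standardised statistic has $\sum_i\E D_i^2\le m$. Along a sequence of such statistics, $L\to0$ is therefore equivalent to \emph{Lindeberg's condition}
\[
\sum_i\E\big[D_i^2;\ |D_i|>\delta\big]\to0\qquad\text{for every }\delta>0 .
\]

\begin{theorem}\label{thm:LF}
A sequence of standardised statistics of degree two satisfies Lindeberg's condition if and only if $\Delta\to0$ and $\tau\to0$. In particular, for standardised degree-two U- or V-statistics of $n\to\infty$ i.i.d.\ observations, where $\tau\le 2/n$, Lindeberg's condition is necessary and sufficient for $\Delta\to0$.
\end{theorem}

\begin{remark}
(i) Write a standardised U- or V-statistic in the form \eqref{eq:W} with $g_i=n^{-1/2}k_1$ and $f_{ij}=n^{-1}k_2$, and let $\rho(x)=k_1(x)^2+\E k_2(x,X_2)^2$. By Lemma \ref{lem:L} below, Lindeberg's condition says that, for every $\delta>0$,
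\[
\E\big[\rho(X_1);\ \rho(X_1)>\delta n\big]\to0
\qquad\text{and}\qquad
\E\big[k_2(X_1,X_2)^2;\ |k_2(X_1,X_2)|>\delta n\big]\to0 .
\]
No eigenvalues appear, and $G$ need not converge. (ii) It matters that $G$ is the matched quadratic form. A chi-squared law is infinitely divisible, so it is also the law of a sum of $n$ i.i.d.\ variables that violate Lindeberg's condition.
\end{remark}

Theorem \ref{thm:LF} follows from finite-sample bounds. Throughout, $c$ and $C$ denote positive absolute constants whose values may change.

\begin{theorem}\label{thm:main}
Let $W$ be a standardised statistic of degree two. Then $\Delta\le CL^{1/14}$ and $\tau^2\le2L$. Conversely, suppose that $\Delta+\tau\le\varepsilon=e^{-\Lambda}$ for some $\Lambda\ge2$. Then:
\begin{itemize}
\item[(i)] $L\le C(\log\Lambda)^{3/2}\Lambda^{-1/2}$.
\item[(ii)] If $W$ is degenerate, $L\le C\Lambda^4\varepsilon^{1/2}$.
\item[(iii)] If $W$ is a degenerate U-statistic of i.i.d.\ observations whose kernel $f_{12}$ defines a positive semidefinite integral operator, $L\le C\Lambda^8\varepsilon$.
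\end{itemize}
\end{theorem}

The upper bound on $\Delta$ is the standard replacement argument, and we have not optimised its exponent. The new statements are (i)--(iii), which give a lower bound on the error of each individual statistic. One consequence is that, for a fixed degenerate kernel, a moment of order $\nu>2$ is necessary for any polynomial rate. The corresponding fact for sums is due to Ibragimov \cite{ibragimov}.

\begin{corollary}\label{cor:fixed}
Fix the law of the data and a non-zero, square-integrable kernel $k$ with $\E k(x,X_2)=0$. The Kolmogorov distance between the standardised U-statistic and its weighted chi-squared limit is $O(n^{-a})$ for some $a>0$ if and only if $\E|k(X_1,X_2)|^\nu<\infty$ for some $\nu>2$.
\end{corollary}

The bound in (i) is only logarithmic in $\varepsilon$, like Sapogov's stability bound for Cram\'er's theorem \cite{sapogov}. The reason is that errors from the linear and the quadratic part can cancel almost completely.

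\begin{theorem}\label{thm:log}
For every sufficiently large $\Lambda$, there is a standardised degree-two U-statistic of i.i.d.\ vectors in $\R^3$ with $\Delta+\tau\le e^{-\Lambda}$ and $L\ge c\Lambda^{-13}$.
\end{theorem}

One degree higher, the cancellation can be complete.

\begin{theorem}\label{thm:three}
There are standardised degree-three U-statistics of $n$ i.i.d.\ vectors in $\R^4$, with kernels and laws depending on $n$, such that $\Delta\le Cn^{-1/7}$ and $\liminf_{n\to\infty}L>0$.
\end{theorem}

A U-statistic of degree three is also one of every higher degree. Hence two is the largest degree in which Lindeberg's condition is necessary for Gaussian universality of all U-statistics. We leave two questions open: the correct power of $\Lambda$ between Theorems \ref{thm:main}(i) and \ref{thm:log}, and whether necessity holds in higher degree when only the top Hoeffding component is present.

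The proof of Theorem \ref{thm:main} compares fourth moments, as in the normal approximation results of de Jong \cite{dejong} and D\"obler and Peccati \cite{dp}. Those results concern $\E W^4-3$. We need $\E W^4-\E G^4$, which may be infinite and which contains terms of both signs. A truncation removes the first difficulty. For the second, we show that the harmful terms can be large only if $\|W\|_p$ grows almost like $p^{3/2}$, whereas $\|G\|_p\le p$. Section \ref{sec:construction} describes the examples, Section \ref{sec:clip} describes the truncation, and Section \ref{sec:proofs} contains the proofs.

\section{Construction of the examples}\label{sec:construction}

The polynomial of Huang and Orbanz \cite{ho} adds a skewed average to a chi-squared variable. Our degree-three example multiplies such a sum by an independent Gaussian, which hides its sign. We then choose the skewed term so that the absolute value of the sum has the same law as for Gaussian data.

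\begin{lemma}\label{lem:Y}
There are $b>0$ and an infinitely divisible variable $Y$, with mean $0$, variance $2$ and a strictly positive L\'evy density, such that
\[
\big|\tfrac b2\chi^2_2+Y\big|\ \eqd\ \big|\tfrac b2\chi^2_2+\sqrt2\,\xi\big|,
\]
where $\chi^2_2$, $Y$ and $\xi\sim\mathcal N(0,1)$ are independent.
\end{lemma}

Let $X_i=(y_i,\eta_i,\eta_i',\zeta_i)$ be i.i.d.\ with independent coordinates. The last three coordinates are standard normal, and the first is chosen so that $n^{-1/2}\sum_iy_i\eqd Y$. Writing $\bar y=n^{-1/2}\sum_iy_i$, and likewise for the other coordinates, put
\[
p_n(X)=\bar\zeta\,\Big(\bar y+\tfrac b2\big(\bar\eta^2+\bar\eta'^2\big)\Big).
\]
By Lemma \ref{lem:Y}, this V-statistic satisfies $p_n(X)\eqd p_n(Z)$ \emph{exactly, for every $n$}. The statistic in Theorem \ref{thm:three} is the standardisation of its multilinear version
\begin{equation}\label{eq:U3}
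U_n(X)=\frac b{\sqrt n}\sum_i\zeta_i+\frac1n\dsum\zeta_iy_j+\frac{b}{2n^{3/2}}\dsum\zeta_i(\eta_j\eta_k+\eta'_j\eta'_k).
\end{equation}
Here and below, $\dsum$ runs over ordered tuples of distinct indices.

For Theorem \ref{thm:log}, we use rare observations that shrink a Gaussian term and add noise to make up for the lost variance. Let $K$ be a large integer, $\kappa=K^{-3}$ and $\beta=K^{-5}$. Take independent variables $N\sim\text{Poisson}(\kappa)$, standard normals $\xi,\zeta,\zeta'$, and copies $a_1,a_2,\dots$ of a symmetric variable $a$. Define
\[
W_\infty=\xi\big(1-\beta(N-\kappa)\big)+\sqrt{2\beta}\sum_{l\le N}a_l,
\qquad
G_\infty=\xi\big(1-\beta\sqrt\kappa\,\zeta\big)+\sqrt{2\beta\kappa\,\E a^2}\;\zeta'.
\]

\begin{lemma}\label{lem:a}
For large $K$, there is a bounded symmetric variable $a$ with a density such that $\E a^2\le2$, $\P(a\ge1)\ge c$, and the Kolmogorov distance between $W_\infty$ and $G_\infty$ is at most $e^{-K/4}$.
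\end{lemma}

To obtain a U-statistic, let $X_i=(\xi_i,N_i,A_i)$ be i.i.d., where $N_i\sim\text{Poisson}(\kappa/n)$, $A_i$ is a sum of $N_i$ independent copies of $a$, and $\xi_i$ is an independent standard normal. Put
\begin{equation}\label{eq:U2}
\widetilde U_n(X)=\sum_i\Big(\frac{\xi_i}{\sqrt n}+\sqrt{2\beta}\,A_i\Big)-\frac\beta{\sqrt n}\dsum\xi_i\Big(N_j-\frac\kappa n\Big).
\end{equation}

\section{Clipping and projection}\label{sec:clip}

Let $\Omega$ be the disjoint union of the sample spaces $\Omega_i$, which we call blocks, and let $\mu$ be the measure on $\Omega$ that equals the law of $X_i$ on $\Omega_i$. We view the kernels in \eqref{eq:W} as a function $g$ on $\Omega$ and a symmetric function $f$ on $\Omega^2$ that vanishes on each $\Omega_i^2$. Integrals over $\Omega$ or $\Omega^2$, inner products and the norm $\|\cdot\|$ refer to $\mu$ or $\mu^{\otimes2}$, while $\|\cdot\|_p$ is the $L^p$ norm of a random variable. Let $F$ be the integral operator with kernel $f$, let $f^{(j)}$ be the kernel of $F^j$, and put $r(x)=\|f(x,\cdot)\|^2$. Then
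\[
\E W^2=\|g\|^2+\tfrac12\|f\|^2,\qquad
\E D_i^2=\int_{\Omega_i}(g^2+r),\qquad
|Fe(x)|\le\sqrt{r(x)}\,\|e\| .
\]
If $(e_k)$ is an orthonormal eigenbasis of $F$ with eigenvalues $\lambda_k$, then $G\eqd\sum_k\big(\ip g{e_k}\xi_k+\frac12\lambda_k(\xi_k^2-1)\big)$ for independent standard normals $\xi_k$. Adding fourth cumulants gives
\begin{equation}\label{eq:G4}
\E G^4=3\big(\|g\|^2+\tfrac12\|f\|^2\big)^2+3\operatorname{tr}F^4+12\|Fg\|^2 .
\end{equation}
By Gaussian hypercontractivity, $\|G\|_p\le(p-1)\|G\|_2$ for $p\ge2$.

The \emph{size} of a pair $(g,f)$, with $f$ symmetric but neither function necessarily centred, is
\[
s(g,f)=\max\big\{\sup|g|,\ \sup|f|,\ \sup\sqrt r,\ \|g\|,\ \|f\|\big\}.
\]
We use two known results.

\begin{fact}[Gin\'e, Lata\l a and Zinn \cite{glz}]\label{fact:glz}
Every statistic of the form \eqref{eq:W} satisfies $\|W\|_p\le Cp^2s(g,f)$ for $p\ge2$.
\end{fact}

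Indeed, the exponential inequality of \cite[Section 3]{glz} bounds the probability that $|\sum_{i\in I,j\notin I}f_{ij}|$ exceeds $x\,s(g,f)$ by $Ce^{-c\sqrt x}$, for every index set $I$. Averaging over a uniformly random $I$ recovers half the quadratic part, and Bernstein's inequality handles the linear part.

\begin{fact}[Carbery and Wright \cite{cw}]\label{fact:cw}
If $V$ has the law of a Gaussian polynomial of degree at most $m$ with variance at least $1$, then $\P(|V-t|\le\delta)\le Cm\,\delta^{1/m}$ for all $t\in\R$ and $\delta>0$.
\end{fact}

This extends to infinitely many variables by taking $L^2$ limits. With Chebyshev's inequality it gives the variance domination bound of \cite{hao,ho}: for every $V'$ on the same probability space,
\begin{equation}\label{eq:VD}
\sup_t\big|\P(V'\le t)-\P(V\le t)\big|\le Cm\,\|V'-V\|_2^{2/(2m+1)} .
\end{equation}

Our truncation clips the statistic itself at level $C\Lambda$ and projects the result back onto degree two. Since $W$ and $G$ have equal variances and nearly equal laws, clipping removes almost none of the variance.

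\begin{proposition}\label{prop:clip}
Let $W$ be a standardised statistic of degree two with $\Delta+\tau\le\varepsilon=e^{-\Lambda}$, where $\Lambda$ exceeds a large absolute constant. There is a statistic $W'$ of degree two, with kernels $(g',f')$, counterpart $G'$ and maximal influence $\tau'=\max_i\E D_i'^2$, such that:
\begin{itemize}
\item[(a)] $\E W'^2\le1$, $\ s(g',f')\le C\Lambda$ and $\ \|W-W'\|_2^2+\tau'\le C\Lambda^2\varepsilon$.
\item[(b)] $|\ip{\tilde g}{g-g'}|+|\ip{\tilde f}{f-f'}|\le C\Lambda^3\varepsilon\,s(\tilde g,\tilde f)$ for every pair $(\tilde g,\tilde f)$.
\item[(c)] $\E W'^4\le\E G'^4+C\Lambda^8\varepsilon$.
\item[(d)] $\|W'\|_p\le Cp$ for $p=\Lambda/(6\log\Lambda)$.
\end{itemize}
If $W$ is degenerate, so is $W'$. If $W$ is a symmetric function of i.i.d.\ observations, so is $W'$.
\end{proposition}

\section{Proofs}\label{sec:proofs}

Theorem \ref{thm:main} needs three lemmas about statistics of degree two. The first expresses $L$ through the kernels.

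\begin{lemma}\label{lem:L}
Let $L^*=\int\psi(g)+\int\psi(\sqrt r)+\iint\psi(f)$. Then $cL^*\le L\le CL^*$. The upper bound remains valid if the variables $\phi_{ia}(X_i)$ are replaced by Gaussians for any set of indices $i$, and this set may differ between the summands of $L$.
\end{lemma}

The second compares fourth moments. With the arguments $X_i$ suppressed, define
\begin{gather*}
Q=\int g^4+\int r^2+\iint f^4,\qquad
P=\dsum\E f_{ij}^2f_{ik}^2,\qquad
T=\dsum\E f_{ij}^2f_{ik}f_{jk}=\ip{f^2}{f^{(2)}},\\
A=\dsum\E g_i^2f_{ij}g_j+\dsum\E f_{ij}^2f_{ik}g_k+\dsum\E g_if_{ij}f_{jk}f_{ki}.
\end{gather*}

\begin{lemma}\label{lem:four}
If the kernels are bounded and $\E W^2\le1$, then
\[
\E W^4-\E G^4\ \ge\ \int g^4+\frac16\iint f^4+3P+6T+12A-C\tau
\ \ge\ \frac Q{12}+6T+12A-C\tau .
\]
Moreover, $3P+6T\ge0$.
\end{lemma}

The third controls $A$ and $T$. It says that linear growth of moments rules out a sizeable product of a jump and a fixed linear statistic. The proof is by duality, a familiar route to lower moment bounds for chaoses; compare \cite{latala}.

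\begin{lemma}\label{lem:tilt}
Suppose that $\|W\|_p\le C_0p$ and $\tau\le p^{-15}$, where $p\ge3$ and $C_0\ge1$. Let $\theta=C_1C_0\,p^{-1/2}\log p$ for a large absolute constant $C_1$. Then $\mu\{|Fe|>\theta\}\le2p^{-12}$ whenever $\|e\|\le1$.
\end{lemma}

We also use the following properties of $\psi$, where $\xi$ is standard normal:
\begin{equation}\label{eq:psi}
\psi(x+y)\le16\big(\psi(x)+\psi(y)\big),\qquad
\psi(\|V\|_2)\le2\,\E\psi(V),\qquad
\E\psi(\sigma\xi)\le3\psi(\sigma).
\end{equation}
The second is Jensen's inequality for the convex function $x^2/(1+x)$, which lies between $\frac12\psi(\sqrt x)$ and $\psi(\sqrt x)$ for $x\ge0$.

\subsection{Proofs of Theorems \ref{thm:LF} and \ref{thm:main} and Corollary \ref{cor:fixed}}

\emph{The upper bounds.} Since $\tau\le1$, \eqref{eq:psi} gives $\tau^2=\psi(\sqrt\tau)\le2L$. For $\Delta$, we may assume $L\le1$. Take a smooth step function of width $\delta\le1$, and replace the observations by Gaussians one at a time. The Taylor terms of order at most two cancel. The remainder for an increment $D$ is at most $C\delta^{-3}\min\{D^2,|D|^3\}=C\delta^{-3}|D|\,\psi(D)^{1/2}$. By Cauchy--Schwarz and Lemma \ref{lem:L}, the expected remainders sum to at most $C\delta^{-3}L^{1/2}$. Fact \ref{fact:cw} then gives $\Delta\le C\delta^{-3}L^{1/2}+C\delta^{1/2}$, and we take $\delta=L^{1/7}$.

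\smallskip
\emph{The converse bounds.} Since $L\le2$, we may assume that $\Lambda$ is large. Let $W'$ be given by Proposition \ref{prop:clip}, and mark its quantities by primes. Conditioning on $X_i$ and expanding the fourth moment of an independent sum shows that $\sum_i\E D_i'^4\le24Q'$. Hence, by \eqref{eq:psi} and (a),
\[
L\le16\sum_i\E D_i'^4+32\|W-W'\|_2^2\le CQ'+C\Lambda^2\varepsilon .
\]
It suffices to bound $Q'$. Lemma \ref{lem:four}, (a) and (c) give
\begin{equation}\label{eq:key}
\tfrac1{12}Q'+6T'+12A'\le C\Lambda^8\varepsilon .
\end{equation}

\emph{Part (ii).} Here $g'=0$, so $A'=0$. Since $3P'+6T'\ge0$, the first inequality of Lemma \ref{lem:four} gives $\iint f'^4\le C\Lambda^8\varepsilon$. Therefore $|T'|\le\|f'^2\|\,\|f'^{(2)}\|\le C\Lambda^4\varepsilon^{1/2}$, and \eqref{eq:key} gives $Q'\le C\Lambda^4\varepsilon^{1/2}$.

\smallskip
\emph{Part (iii).} Write $f_{12}=\sum_k\alpha_k\,\phi_k\otimes\phi_k$ with $\alpha_k\ge0$. The squares of the partial sums converge to $f_{12}^2$ in $L^1$. For bounded $w$, it follows that
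\[
\E\big[f_{12}^2\,w(X_1)w(X_2)\big]=\sum_{k,l}\alpha_k\alpha_l\big(\E[(\phi_k\phi_lw)(X_1)]\big)^2\ge0 .
\]
All the $f'_{ij}$ are the same bounded function. Conditioning on $X_3$ therefore shows that
\[
\ip{f^2}{f'^{(2)}}=n(n-1)(n-2)\,\E\big[f_{12}^2f'_{13}f'_{23}\big]\ge0 .
\]
Consequently,
\[
T'\ge-\ip{(f-f')^2}{f'^{(2)}}-2\ip{f-f'}{f'f'^{(2)}} .
\]
We have $\sup|f'^{(2)}|\le C\Lambda^2$, so the pointwise product $f'f'^{(2)}$ has size at most $C\Lambda^3$. By (a) and (b), $T'\ge-C\Lambda^6\varepsilon$. Since $A'=0$, \eqref{eq:key} gives $Q'\le C\Lambda^8\varepsilon$.

\smallskip
\emph{Part (i).} Only $W'$ appears in this part, so we drop the primes. By (a) and (d), Lemma \ref{lem:tilt} applies with $p=\Lambda/(6\log\Lambda)$, and $\theta$ is of order $(\log\Lambda)^{3/2}\Lambda^{-1/2}$. If $\|e\|\le1$, then $|Fe|\le C\Lambda$ everywhere. The part of $Fe$ on $\{|Fe|>\theta\}$ thus has norm at most $C\Lambda p^{-6}\le\Lambda^{-4}$. For every function $w$, we obtain
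\begin{equation}\label{eq:flat}
\int|w\,Fe|\le\theta\int|w|+\Lambda^{-4}\|w\|,
\qquad
\int r\,(Fe)^2\le2\theta^2+C\Lambda^{-6}\le C\theta^2 .
\end{equation}
Let $\E_j$ denote integration over $X_j$. The first two sums in $A$ add up to
\[
\int(g^2+r)\,Fg-\sum_{i\neq j}\E\big[\E_j(f_{ij}^2)\;\E_j(f_{ij}g_j)\big].
\]
The function $w=g^2+r$ has $\int w\le2$ and $\|w\|\le C\Lambda$, so the integral is at most $C\theta$ in absolute value. By Cauchy--Schwarz, the subtracted sum is at most $Q^{1/2}(\sum_{i\ne j}\E f_{ij}^2\,\E g_j^2)^{1/2}\le(2\tau Q)^{1/2}$ in absolute value. The third sum in $A$ equals
\[
\int g(x)\,\ip{f(x,\cdot)}{Ff(x,\cdot)}\,\mu(dx)=\sum_k\lambda_k\int g\,(Fe_k)^2 .
\]
For $w=g\,Fe_k$ we have $\int|w|\le|\lambda_k|$ and $\|w\|\le C\Lambda|\lambda_k|$. By \eqref{eq:flat}, the third sum is at most $C\theta\sum_k\lambda_k^2\le C\theta$ in absolute value.

Next, $T=\sum_kt_k$ with $t_k=\ip{f^2}{Fe_k\otimes Fe_k}$. By symmetry of $f$, $|t_k|\le\int r(Fe_k)^2\le C\theta^2$. Also $t_k=\lambda_k^2b_k$, where $b_k=\ip{f^2}{e_k\otimes e_k}$ and $\sum_kb_k^2\le Q$. H\"older's inequality gives
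\[
|T|\le C\theta^{2/3}\sum_k|\lambda_k|^{4/3}|b_k|^{2/3}\le C\theta^{2/3}Q^{1/3}.
\]
Substituting into \eqref{eq:key} yields $Q\le C\big(\theta+\theta^{2/3}Q^{1/3}+(\tau Q)^{1/2}\big)$. As $\tau\le\theta$, it follows that $Q\le C\theta$. This proves Theorem \ref{thm:main}, and Theorem \ref{thm:LF} is an immediate consequence.

\smallskip
\emph{The corollary.} Normalise so that $\E k^2=1$. Then $f=\binom n2^{-1/2}k$ off the diagonal blocks. The quadratic form whose kernel is $\sqrt2\,k/n$ on all blocks has the limit law and differs from $G$ by $O(n^{-1/2})$ in $L^2$. By \eqref{eq:VD}, the distance in the corollary is $\Delta+O(n^{-1/5})$. If $\E|k|^\nu<\infty$ for some $\nu\in(2,4]$, then $\psi(x)\le|x|^\nu$ gives $L^*=O(n^{1-\nu/2})$, so $\Delta$ decays polynomially. Conversely, if $\Delta$ decays polynomially, so does $L^*$, by part (ii). Since $L^*\ge\E[k^2;\,|k|>n]$, summing over dyadic ranges of $|k|$ gives a moment of order above two. \qed

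\subsection{Proof of Proposition \ref{prop:clip}}

The variable $G$ has exponential tails. We can therefore choose $M=C\Lambda$ such that $\E(G^2-M^2)_+\le\varepsilon$. Let $B$ be $W$ clipped to $[-M,M]$, and let $R=W-B$. Integrating tail probabilities shows that, for every $p>0$,
\begin{equation}\label{eq:clipmom}
\big|\E|B|^p-\E\min\{|G|,M\}^p\big|\le2M^p\varepsilon .
\end{equation}
Since $\E W^2=\E G^2=1$, the case $p=2$ gives
\[
\E R^2+2M\,\E|R|=1-\E B^2\le\E(G^2-M^2)_++2M^2\varepsilon\le3M^2\varepsilon .
\]
Thus $\|R\|_2^2\le C\Lambda^2\varepsilon$ and $\|R\|_1\le C\Lambda\varepsilon$.

Let $\Pi$ be the orthogonal projection onto the Hoeffding components of orders one and two, or of order two alone if $W$ is degenerate. Set $W'=\Pi B$, so that $W-W'=\Pi R$. The last two claims of the proposition are then clear.

If $|V|\le1$, the kernels of $\Pi V$ have size at most $4$. Indeed, each is a signed sum of at most four conditional expectations of $V$, and $\E(\Pi V)^2\le1$. For fixed $x\in\Omega_i$, the second-order kernels evaluated at $x$ are the first-order Hoeffding components of $V|_{X_i=x}-\E_iV$. This function is bounded by $2$, so their variances sum to at most $4$. Applying this observation to $B/M$, and noting that $\tau'\le2\tau+2\|\Pi R\|_2^2$, proves (a).

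Let $V$ be a statistic of degree two whose kernels have size $s$. By H\"older's inequality and Fact \ref{fact:glz},
\begin{equation}\label{eq:dual}
|\E VR|\le\|V\|_\Lambda\,\|R\|_1^{1-2/\Lambda}\|R\|_2^{2/\Lambda}\le C\Lambda^2s\cdot\Lambda\,\varepsilon^{1-1/\Lambda}\le C\Lambda^3\varepsilon s .
\end{equation}
In (b), centring $\tilde g$ and $\tilde f$ in each argument and deleting the diagonal blocks leaves the inner products unchanged, and increases the size by a factor of at most $4$. Each inner product is then either zero or a constant multiple of $\E VR$ for such a $V$. This proves (b).

Put $H=W'-B=R-\Pi R$. Then $\|H\|_2^2\le C\Lambda^2\varepsilon$, and Fact \ref{fact:glz} gives $\|H\|_p\le Cp^2\Lambda$ for all $p\ge2$. Hence
\[
\E H^4\le(\E H^2)^{1-1/\Lambda}\big(\E|H|^{2\Lambda+2}\big)^{1/\Lambda}\le C\Lambda^8\varepsilon .
\]
By \eqref{eq:dual}, $|\E B^3H|\le M^3\|R\|_1+|\E[\Pi(B^3)R]|\le C\Lambda^6\varepsilon$. Expanding $(B+H)^4$ and using \eqref{eq:clipmom}, we get
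\[
\E W'^4\le\E B^4+4\E B^3H+C\big(M^2\E H^2+\E H^4\big)\le\E G^4+C\Lambda^8\varepsilon .
\]
To pass from $G$ to $G'$, expand the quartic polynomial \eqref{eq:G4} around $(g',f')$. The terms of order two and higher are at most $C\|W-W'\|_2^2$. The gradient is a combination, with bounded coefficients, of
\[
g',\qquad F'^2g',\qquad f',\qquad f'^{(3)},\qquad F'g'\otimes g'+g'\otimes F'g' .
\]
Each has size at most $C\Lambda^2$, because $\sup|F'e|\le C\Lambda\|e\|$ and $f'^{(3)}(x,\cdot)=F'^2f'(x,\cdot)$. By (b), $|\E G^4-\E G'^4|\le C\Lambda^5\varepsilon$, which proves (c).

Finally, let $p=\Lambda/(6\log\Lambda)$, so that $\varepsilon^{1/(2p)}=\Lambda^{-3}$. Then $\|B\|_p\le p+M(2\varepsilon)^{1/p}\le Cp$ by \eqref{eq:clipmom}, and $\|H\|_p\le\|H\|_2^{1/p}\|H\|_{2p-2}^{1-1/p}\le C$. This proves (d). \qed

\subsection{Proof of Lemma \ref{lem:L}}

Let $D=d+\sum_jV_j$, where $d\in\R$ and the $V_j$ are independent and centred, with total variance $\sigma^2$. We claim that, up to absolute constant factors,
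\begin{equation}\label{eq:ros}
\E\psi(D)\asymp\psi(d)+\psi(\sigma)+\sum_j\E\psi(V_j).
\end{equation}
For the upper bound, split each $V_j$ according to whether $|V_j|\le1$, and recentre both parts. The sum of the large parts has variance at most $\sum_j\E\psi(V_j)$. The sum of the small parts has variance at most $\sigma^2$ and fourth moment at most $3\sigma^4+16\sum_j\E\psi(V_j)$. Now apply \eqref{eq:psi}.

For the lower bound, $\psi(d)+\psi(\sigma)\le2\psi(\|D\|_2)\le4\E\psi(D)$. The linear map $V\mapsto(\E[V\mid V_j]-\E V)_j$ is bounded from $L^p$ to $\ell^p(L^p)$ with norm at most $2$ for $p=2$ and $p=\infty$, and hence for $p=4$ by interpolation. It sends $D$ to $(V_j)_j$. Apply it to $D\mathbf 1_{|D|\le1}$ with $p=4$ and to $D\mathbf 1_{|D|>1}$ with $p=2$. This gives $\sum_j\E\psi(V_j)\le C\E\psi(D)$.

Applying \eqref{eq:ros} to $D_i$ conditionally on $X_i$, and summing over $i$, shows that $L\asymp L^*$. By \eqref{eq:psi}, replacing a centred variable by a Gaussian of the same variance multiplies $\E\psi$ by at most $6$. We use this for the $V_j$ whose indices are replaced. If $i$ is replaced too, we use it once more for $D_i$, conditionally on all other variables. \qed

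\subsection{Proof of Lemma \ref{lem:four}}

Expand $\E W^4$ and $\E G^4$ as sums over quadruples of Hoeffding components. A term vanishes if some index occurs only once. If every index occurs exactly twice, the term is a contraction of the kernels determined by covariances, so it is the same for $W$ and $G$. For $G$, terms with an index occurring three times vanish by symmetry. The terms for $G$ with an index occurring four times sum to at most $81\sum_i(\E D_i^2)^2\le162\tau$, by hypercontractivity.

It remains to list the terms of $\E W^4$ in which some index occurs at least three times. Those with an index occurring four times sum to
\[
\sum_i\E g_i^4+6\dsum\E g_i^2f_{ij}^2+4\dsum\E g_if_{ij}^3+\frac12\dsum\E f_{ij}^4+3P .
\]
In each of the others, an index $i$ occurs in exactly three factors. If the fourth factor is $g_j$, the product is $g_i^2f_{ij}g_j$, $f_{ik}^2f_{ij}g_j$ or $g_if_{ij}^2g_j$. If it is $f_{jk}$, the product is $g_if_{ij}f_{ik}f_{jk}$ or $f_{ij}^2f_{ik}f_{jk}$, up to exchanging $j$ and $k$. Counting orderings, these terms sum to
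\[
12A+6\dsum\E g_ig_jf_{ij}^2+6T .
\]
With $w=g(x)+g(y)$, the four displayed sums over pairs combine to
\[
\iint f^2\Big(3w^2+2wf+\frac{f^2}2\Big)=\iint f^2\Big(3\Big(w+\frac f3\Big)^2+\frac{f^2}6\Big)\ge\frac16\iint f^4 .
\]
This proves the first inequality. The second follows from
\[
\int r^2=P+\dsum\E(\E_jf_{ij}^2)^2\le P+\iint f^4 .
\]
Finally, $3P+6T=\dsum\E(f_{ij}f_{ik}+f_{ij}f_{jk}+f_{ik}f_{jk})^2\ge0$. \qed

\subsection{Proof of Lemma \ref{lem:tilt}}

Let $q=p/(p-1)$, and let $h(y)=(1+y)^q-1-qy$ for $y\ge-1$. This function is convex, and
\begin{equation}\label{eq:h}
h(y)\le\frac{y^2}{p-1}\quad\text{for }y\ge-1,
\qquad
h(y)\le C\,\frac{\log p}p\,|y|\quad\text{for }-1\le y\le p^{13}.
\end{equation}
The first bound follows from $(1+y)^{q-1}\le1+(q-1)y$. The second follows from the first if $|y|\le1$, and from $h(y)\le(1+y)\big((1+y)^{q-1}-1\big)$ otherwise.

Fix a large absolute constant $C_2$. Let $\mathcal K$ be the set of $w\in L^2(\mu)$ that are centred on each block and satisfy $w\ge-1$ and $\int h(w)\le C_2$. It is convex and contains $0$. For $w\in\mathcal K$, the variable $J=\prod_i(1+w(X_i))$ satisfies
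\[
\E J^q=\prod_i\Big(1+\int_{\Omega_i}h(w)\Big)\le e^{C_2},
\qquad
\Gamma(w):=\E[WJ]=\ip gw+\tfrac12\ip w{Fw}.
\]
H\"older's inequality gives $|\Gamma(w)|\le CC_0p$. For $u,v\in\mathcal K$, it follows that
\begin{equation}\label{eq:polar}
|\ip v{Fu}|=4\,\Big|\Gamma\Big(\frac{u+v}2\Big)-\Gamma\Big(\frac u2\Big)-\Gamma\Big(\frac v2\Big)\Big|\le CC_0p .
\end{equation}
Centring $u$ and $v$ on each block does not change the left side.

Suppose that $S=\{Fe>\theta\}$ has $\mu(S)>p^{-12}$, and put
\[
v=\frac p{\log p}\,\frac{\mathbf 1_S}{\mu(S)} .
\]
Then $0\le v\le p^{13}$ and $\|v\|\le p^7$. Since $(Fe)^2\le r$, we have $\mu(S\cap\Omega_i)\le\tau/\theta^2\le p\tau$. The mean of $v$ on each block is therefore at most $p^{14}\tau\le1$. By the second bound in \eqref{eq:h}, the centred version of $v$ lies in $\mathcal K$.

Write $e=e^0+e^+-e^-$. Here $e^0$ is the restriction of $e$ to the blocks with $\int_{\Omega_i}e^2>1/p$, and $e^\pm$ are the positive and negative parts of the rest. There are at most $p$ such blocks, so $\|Fe^0\|^2\le p\tau$ and $|\ip v{Fe^0}|\le1$. The functions $\sqrt p\,e^\pm$ are non-negative and have mean at most $1$ on each block. By the first bound in \eqref{eq:h}, their centred versions lie in $\mathcal K$. Now \eqref{eq:polar} gives
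\[
C_1C_0\sqrt p=\frac{\theta p}{\log p}\le\ip v{Fe}\le1+CC_0\sqrt p ,
\]
which is false for large $C_1$. The same argument applies to $-e$. \qed

\subsection{Proofs of Lemma \ref{lem:Y} and Theorem \ref{thm:three}}

We seek a characteristic function of the form $\E e^{itY}=e^{i\omega(t)}/(1+t^2)$, with $\omega$ real and odd. The variable $\frac b2\chi_2^2$ has characteristic function $(1+ibt)/(1+b^2t^2)$. Two variables have absolute values with the same law if their characteristic functions have the same real part. The required identity is thus
\begin{equation}\label{eq:omega}
\cos\omega(t)-bt\sin\omega(t)=\gamma(t),\qquad\text{where }\gamma(t)=(1+t^2)e^{-t^2}.
\end{equation}
For $w=\tan(\omega/2)$, this reads $(1+\gamma)w^2+2btw=1-\gamma$. We take the solution
\[
w(t)=\frac{(1-\gamma)/(bt)}{1+\sqrt{1+(1-\gamma^2)/(bt)^2}},\qquad\omega=2\arctan w .
\]
The functions $(1-\gamma)/t$ and $(1-\gamma^2)/t^2$ are entire. On the strip $|\operatorname{Im}t|\le2$, they are $O((1+|t|)^{-1})$ and $O((1+|t|)^{-2})$ respectively. For large $b$, the function $\omega$ is therefore analytic on the strip, odd, and real on $\R$. It solves \eqref{eq:omega}, and uniformly on the strip,
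\[
\omega(t)=\frac{1-\gamma(t)}{bt}+O\Big(\frac1{b^3(1+|t|)^3}\Big)=\frac t{b(9+t^2)}+O\Big(\frac1{b(1+|t|)^3}\Big).
\]
We have $it/(9+t^2)=\frac12\int e^{itx}\operatorname{sgn}(x)e^{-3|x|}\,dx$. For the last remainder, shift the contour of the inverse Fourier transform to either edge of the strip. This shows that $i\omega(t)=\int e^{itx}\ell(x)\,dx$ for a real odd function $\ell$ with $|\ell(x)|\le Cb^{-1}e^{-2|x|}$. Hence
\[
i\omega(t)-\log(1+t^2)=\int(e^{itx}-1)\Big(\frac{e^{-|x|}}{|x|}+\ell(x)\Big)dx .
\]
Since $e^{-|x|}/|x|\ge e^{-2|x|}$, the last bracket is strictly positive for large $b$, which we now fix. It is the L\'evy density of the required variable $Y$. As $1-\gamma(t)=O(t^4)$ at the origin, $\omega(t)=O(t^3)$, so $\E Y=0$ and $\E Y^2=2$. This proves Lemma \ref{lem:Y}.

The statistic \eqref{eq:U3} is symmetric, of degree three and affine in each observation. It is thus a U-statistic, with counterpart $U_n(Z)$. The difference $p_n-U_n$ is a fixed linear combination of
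\[
\frac1n\sum_i\zeta_iy_i,\qquad
\bar\zeta\Big(\frac1n\sum_j\eta_j^2-1\Big),\qquad
\frac1{n^{3/2}}\dsum\zeta_i\eta_i\eta_j
\]
and the corresponding terms in $\eta'$. Each is $O(n^{-1/2})$ in $L^2$, for both $X$ and $Z$. Since $p_n(X)\eqd p_n(Z)$, two applications of \eqref{eq:VD} give $\Delta\le Cn^{-1/7}$.

The variance of $U_n$ is bounded. Before standardisation, $D_i$ equals $n^{-1}y_i\sum_{j\neq i}\zeta_j$ plus a term that changes sign with $(\eta_i,\eta_i',\zeta_i)$. With conditional probability at least $1/2$, adding that term does not decrease the absolute value. Hence $L\ge c\,n\,\P(|y_1|>\sqrt n)$. As $n\to\infty$, $n\,\P(|y_1|>\sqrt n)$ tends to the mass that the L\'evy measure of $Y$ gives to $\{|x|>1\}$, which is positive. \qed

\subsection{Proofs of Lemma \ref{lem:a} and Theorem \ref{thm:log}}

Put $u=\beta t^2$. If $\E e^{it\sqrt{2\beta}\,a}=e^{-u}z$, conditioning on $N$ and on $\zeta$ gives
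\begin{equation}\label{eq:cf}
\E e^{itW_\infty}=e^{-t^2/2-\kappa u}\,\E\big[z^Ne^{-\beta u(N-\kappa)^2/2}\big],
\qquad
\E e^{itG_\infty}=e^{-t^2/2-\kappa u\E a^2}\,\Phi(u),
\end{equation}
where $\Phi(u)=(1+\beta\kappa u)^{-1/2}\exp\big\{\kappa u^2/(2+2\beta\kappa u)\big\}$. We first find a function $z(u)$ that nearly equates the two expressions, and then a law for $a$ that nearly realises it.

For complex $u$ with $|u|\le10K$, consider the equation
\begin{equation}\label{eq:y}
\sum_{j=0}^K\frac{y^j}{j!}\,e^{-\beta u(j-\kappa)^2/2}=e^\kappa\Phi(u),\qquad|y|\le1 .
\end{equation}
The left side is $e^y+O(K^{-4})$. The right side is $e^{y_0}+O(K^{-4})$, where $y_0=\kappa(1+u^2/2)=O(1/K)$. By Rouch\'e's theorem, there is a unique solution $y(u)$. It is simple, analytic in $u$, real for real $u$, and equal to $y_0+O(K^{-4})$. Cauchy's estimates give
\[
z(u):=\frac{y(u)}\kappa=1+\frac{u^2}2+\sum_{k\ge0}c_ku^k,\qquad|c_k|\le\frac CK(10K)^{-k}.
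\]
Evaluating \eqref{eq:y} at $u=0$ gives $y(0)=\kappa+O(1/K!)$. Differentiating it there, and using $\E(N-\kappa)^2=\kappa$ and $\Phi'(0)=-\beta\kappa/2$, gives $y'(0)=O(K^2/K!)$. Thus $z(0)=1+O(e^{-K})$ and $z'(0)=O(e^{-K})$.

Let $\varphi$ be the standard normal density and $H_j(x)=\E(x+i\xi)^j$ the Hermite polynomials. Define
\[
\pi(x)=\varphi(x)\Big(1+\frac{H_4(x)}8+\sum_{k=0}^Kc_k\Big(-\frac12\Big)^kH_{2k}(x)\Big).
\]
The Fourier transform of $\varphi H_{2k}$ at $\sqrt{2u}$ is $(-2u)^ke^{-u}$. That of $\pi$ is therefore $e^{-u}$ times the degree-$K$ Taylor polynomial of $z$. In particular, $\int\pi$ and $\int x^2\pi$ are both $1+O(e^{-K})$.

We have $1+H_4/8\ge1/4$ and $|H_{2k}(x)|\le\E(x^2+\xi^2)^k\le(x^2+k)^k$. For $x^2\le K$, the sum in the definition of $\pi$ is thus $O(1/K)$, and $\pi\ge\varphi/5$. For $x^2>K$, the sum is at most $C\sum_{k\le K}(x^2/(10K))^k\le Ce^{x^2/10}$ in absolute value, so
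\[
\int_{x^2>K}(1+x^2)\,|\pi(x)|\,dx\le Ce^{-K/3}.
\]
Let $a$ have density proportional to $\pi(x)\mathbf 1_{x^2\le K}$. Then $\P(a\ge1)\ge c$ and $\E a^2=1+O(e^{-K/3})$. For $0\le u\le1$, we also have $\E e^{it\sqrt{2\beta}\,a}=e^{-u}z(u)+O(e^{-K/3})$.

By \eqref{eq:cf}, \eqref{eq:y} and $\P(N>K)\le e^{-K}$, the characteristic functions of $W_\infty$ and $G_\infty$ differ by $O(e^{-K/3})$ when $u\le1$. When $u>1$, we have $t^2>K^5$. In both variables, the coefficient of $\xi$ exceeds $1/2$ outside an event of probability $O(e^{-K})$, so both characteristic functions are then $O(e^{-K})$. Their difference is therefore at most $C\min\{|t|,e^{-K/3}\}$ for all $t$. The term in $\zeta'$ ensures that $G_\infty$ has a density bounded by $CK^4$. Esseen's smoothing inequality with cutoff $e^K$ bounds the Kolmogorov distance by $CKe^{-K/3}\le e^{-K/4}$. This proves Lemma \ref{lem:a}.

Now fix $K=\lceil5\Lambda\rceil$ and let $n\to\infty$ in \eqref{eq:U2}. The omitted diagonal tends to zero in $L^2$, and $N_i$ and $A_i$ are uncorrelated. Hence $\widetilde U_n(X)$ and its counterpart converge in law to $W_\infty$ and $G_\infty$, both of which have continuous distribution functions. For large $n$, the standardised statistic thus has $\Delta+\tau\le e^{-\Lambda}$.

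The variance of $\widetilde U_n$ is at most $2$. The event $\{N_i=1,\ A_i\ge1,\ \xi_i\ge0\}$ has probability at least $c\kappa/n$, and on it $g_i\ge\sqrt\beta$. By Lemma \ref{lem:L},
\[
L\ge c\int\psi(g)\ge c\kappa\beta^2=cK^{-13}\ge c\Lambda^{-13}.
\]
This proves Theorem \ref{thm:log}. \qed

\end{document}
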